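\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\bW}{\mathbf W}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\cost}{\mathsf c}
\DeclareMathOperator{\supp}{supp}

\title{Generic Collapse and Convex Order for Network Consensus in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that repeatedly take Wasserstein barycenters with their neighbors are known to reach consensus in every dimension. In this paper, we ask what they typically agree on. On the real line, the answer is a barycenter of the initial measures. For $d\ge2$ and alternating pairwise averaging on an even ring, we prove that the answer is a Dirac mass for a dense $G_\delta$ set of initial measures. We also determine all consensus values that can arise from arbitrarily small perturbations of a unanimous state $(\mu,\dots,\mu)$. They are exactly the measures dominated by $\mu$ in convex order, so Jensen's inequality is the only constraint. The second result holds for every network on which the protocol can robustly fail to synchronize points of a circle.
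\end{abstract}

\section{Introduction}
In the classical \emph{consensus problem}, agents average their states over a network and converge to a fixed convex combination of the initial states \cite{DeG,JLM}. In particular, the outcome depends continuously on the data. On a \emph{non-Euclidean space}, agreement may fail. For example, agents spread evenly around a circle can remain in such a twisted state forever \cite{SS}. Markdahl \cite{Mar} used twisted states on a sequence of cylinders to construct a surface on which consensus is not asymptotically stable.

Bishop and Doucet \cite{BD} introduced consensus by Wasserstein barycenters and showed that, on $\R$, the limit is a barycenter of the initial measures. Cisneros-Velarde and Bullo \cite{CB} obtained the same conclusion for random pairwise updates on $\R^d$, for compatible families of measures and for sufficiently close point clouds. Jung and Jung \cite{JJ} proved convergence on $\R^d$ for all absolutely continuous data. Their proof rests on the Wasserstein Jensen inequality. It bounds the integrals of convex functions against the limit from above, but it gives no reason for the limit to retain any of the spread of the data.

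We therefore ask how much of the loss permitted by this inequality actually occurs. For $d\ge2$, all of it can. On a ring with alternating pairwise updates, the typical outcome in the sense of Baire is a single point (Theorem~\ref{thm:generic}). On a much larger class of networks, agents that start arbitrarily close to $\mu$ can end arbitrarily close to any measure that Jensen's inequality allows (Theorem~\ref{thm:order}). For the first result, we add a light, distant loop of atoms, which contracts and absorbs the atoms in its path. For the second, we distribute all the mass along loops, shaped by corrugations in the spirit of Nash \cite{Nash}.

In both proofs the loops move by the linear heat equation. Brenier and Duan \cite{BrD} identified this motion as a gradient flow for a transport metric; here it arises as a scaling limit of the protocol. A static connection with convex order is also known. For $d\ge2$, continuous displacement convex functionals are convex along all couplings \cite{CSS}, and hence monotone in convex order \cite{DFN}. These results are not used below.

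Section~\ref{sec:main} describes the protocol and states the theorems. Section~\ref{sec:aux} collects the tools, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conc} records what remains open.

\section{The Protocol and Main Results}\label{sec:main}
We equip $\cP_2(\R^d)$, the set of probability measures with finite second moment, with the Wasserstein distance $W_2$. A \emph{network} of $n\ge 2$ agents is a sequence of row-stochastic matrices $\bW(t)=[w_{ij}(t)]$, $t=0,1,\dots$, with neighbor sets $\cN_i(t)=\{j:w_{ij}(t)>0\}$. We keep the assumptions of \cite{JJ}. The neighbor relation is reflexive and symmetric, and positive weights are at least $\delta\in(0,1)$. Time is partitioned into intervals of length at most $L$, on each of which the union of the graphs is connected.

An \emph{orbit} is a sequence in $\cP_2(\R^d)^n$ satisfying
\begin{equation}\label{eq:update}
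\mu_i(t+1)\in\operatorname*{argmin}_{\nu\in\cP_2(\R^d)}\sum_{j}w_{ij}(t)W_2^2(\mu_j(t),\nu).
\end{equation}
Absolutely continuous initial data have a unique orbit \cite{AC,KP}. Along every orbit, all agents converge in $W_2$ to one measure $\mu^*$ (Lemma~\ref{lem:conv}), which we call the \emph{consensus value}. We call initial data \emph{smooth} if all their densities belong to $C_c^\infty(\R^d)$.

\begin{definition}
Let $n\ge4$ be even and $0<a<1/2$. In the \emph{alternating ring}, agents are indexed by $\Z/n\Z$, and the pairs $(i,i+1)$ with $i\equiv t\pmod 2$ are active at time $t$. Each agent gives weight $a$ to its partner and $1-a$ to itself.
\end{definition}

These weights are symmetric, so the mean $\bar x=\frac1n\sum_i\int x\,d\mu_i(t)$ is conserved. When $d=1$, the protocol is linear in the quantile functions, and $\mu^*$ is the barycenter of the initial measures with equal weights.

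\begin{theorem}\label{thm:generic}
Let $d\ge2$ and consider the alternating ring. For every $\varepsilon>0$, there is an open dense set of initial data in $\cP_2(\R^d)^n$ from which every orbit satisfies $W_2(\mu^*,\delta_{\bar x})<\varepsilon$. Consequently,
\[
\mu^*=\delta_{\bar x}
\]
for every orbit starting in a dense $G_\delta$ subset of $\cP_2(\R^d)^n$.
\end{theorem}

\begin{remark}
Displacement interpolation preserves upper bounds on densities \cite{McC}, so smooth data never collapse exactly. By Theorem~\ref{thm:generic}, however, they are limits of smooth data whose consensus values tend to a Dirac mass. Thus the consensus value, as a function of smooth data, is \emph{nowhere continuous} in $W_2$.
\end{remark}

For the second theorem, we associate with a tuple $x=(x_j)_{j\in\cN_i(t)}$ of points the cost
\[
\cost_{i,t}(x)=\min_y\sum_jw_{ij}(t)|x_j-y|^2=\sum_{j<l}w_{ij}(t)w_{il}(t)|x_j-x_l|^2 .
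\]

\begin{definition}\label{def:twist}
A network is \emph{twisted} if there are $\kappa>0$, phases $\theta_i(t)\in\R/\Z$, and representatives $\alpha_{ij}(t)\in[-\frac12,\frac12]$ of $\theta_j(t)-\theta_i(t+1)$, such that for all $i$ and $t$, with $\alpha=(\alpha_{ij}(t))_{j\in\cN_i(t)}$:
\begin{enumerate}
\item[(T1)] $\sum_jw_{ij}(t)\alpha_{ij}(t)=0$;
\item[(T2)] $\cost_{i,t}(\alpha+k)\ge\cost_{i,t}(\alpha)+\kappa$ for every nonconstant integer vector $k$;
\item[(T3)] two of the phases at time $t$ are at distance at least $\kappa$.
\end{enumerate}
\end{definition}

In words, the protocol on the circle has an orbit that never synchronizes, and its barycenters are unique with a uniform margin.

\begin{remark}
The fixed ring with weights $(a,1-2a,a)$ is twisted for $n\ge4$ and $0<a<1/2$. Indeed, for $\theta_i=i/n$ no two entries of $\alpha$ differ by more than $1/2$, and adjacent entries differ by less. This includes the equal-weight rule of \cite{JLM} on a ring. The same phases work for $n=3$ and $a<1/3$, since the lifts of diameter less than one have costs $2a/9$ and, twice, $5a/9-a^2$. The alternating ring is twisted as well: take the phase gap $g=1/(n(1-a))<1/2$ across active pairs and $(1-2a)g$ across the others.
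\end{remark}

We write $\nu\preceq\mu$ for the \emph{convex order}: $\int f\,d\nu\le\int f\,d\mu$ for all convex Lipschitz $f$.

\begin{theorem}\label{thm:order}
Let $d\ge2$, fix a twisted network, and let $\mu,\nu\in\cP_2(\R^d)$. Then $\nu\preceq\mu$ if and only if, for every $\varepsilon>0$, there are smooth initial data with
\[
\max_iW_2(\mu_i(0),\mu)<\varepsilon\qquad\text{and}\qquad W_2(\mu^*,\nu)<\varepsilon .
\]
\end{theorem}

\section{Auxiliary results}\label{sec:aux}
We use two standard facts about barycenters. The minimizers in \eqref{eq:update} are the laws of $\sum_jw_{ij}(t)X_j$, where $(X_j)$ is a coupling of the $\mu_j(t)$ that minimizes $\mathbb E\,\cost_{i,t}(X)$ \cite{AC}. If the marginals converge in $W_2$, then the barycenters are precompact, and their limit points are barycenters of the limits \cite[Theorem 3]{LL}.

By \cite[Lemma 4.2]{JJ}, every product of $\ell=2(n-1)L$ consecutive matrices has all entries at least $\delta^\ell$, and so contracts oscillations. Hence $\bW(s)\cdots\bW(t)\to\mathbf 1\pi(t)$ as $s\to\infty$, where the probability vectors $\pi(t)$ satisfy $\pi(t)=\pi(t+1)\bW(t)$ and $\pi_i(t)\ge\delta^\ell$. Moreover, if $u(0)$ has equal entries, then uniformly in time
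\begin{equation}\label{eq:mix}
u(t+1)=\bW(t)u(t)+O(h)\quad\Longrightarrow\quad u_i(t)-u_j(t)=O(h).
\end{equation}

The first lemma is the argument of \cite{JJ}, with one additional test function.

\begin{lemma}\label{lem:conv}
Along every orbit, all agents converge in $W_2$ to a common measure $\mu^*\preceq\sum_j\pi_j(0)\mu_j(0)$.
\end{lemma}
\begin{proof}
Let $f$ be convex with at most quadratic growth, and put $u_i(t)=\int f\,d\mu_i(t)$. Jensen's inequality gives $u(t+1)\le\bW(t)u(t)$. In particular, second moments are bounded, and $\pi(t)u(t)$ decreases to a finite limit $m$. Also $\limsup_su_i(s)\le\pi(t)u(t)$ for all $t$. Since $\pi_i(t)\ge\delta^\ell$, every $u_i(t)$ tends to $m$. The choice $f=(|x|^2-R)_+$ shows that second moments are uniformly integrable. Every function in $C_c^\infty$ is a difference of two admissible functions $f$, so all limit points coincide.
\end{proof}

\begin{lemma}\label{lem:dec}
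Fix $i$ and $t$. Suppose that each $\mu_j(t)$, $j\in\cN_i(t)$, is carried by disjoint compact sets $S_j^1,\dots,S_j^p$, and that the mass of $S_j^r$ does not depend on $j$. Call a tuple \emph{pure} if it lies in some $S^r=\prod_jS_j^r$. Suppose that, for each $r$, every impure tuple of support points with $x_i\in S_i^r$ costs more than $\max_{S^r}\cost_{i,t}$. Then optimal couplings are carried by pure tuples.
\end{lemma}
\begin{proof}
The $j$th marginal of the impure part of a coupling gives $S_j^r$ a mass independent of $j$. We can therefore recouple this part inside the sets $S^r$. If it is nonzero, the cost strictly decreases.
\end{proof}

\begin{remark}\label{rem:trap}
Suppose that all agents are carried by the same closed balls of radius $\rho$, give them the same masses, and that the centers are more than $3\rho/\delta$ apart. We call these balls a \emph{trap}. Pure tuples cost at most $\rho^2$ and impure tuples cost more. By Lemma~\ref{lem:dec}, the mass in each ball stays there and evolves separately forever.
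\end{remark}

In the next two lemmas the network is the alternating ring, so $\delta=a$. A \emph{$K$-cloud} is the uniform measure on $K$ points, with repetitions allowed. In a \emph{matching orbit}, each active pair matches its $K$-clouds by an optimal permutation, and matched points $x,y$ become $(1-a)x+ay$ and $ax+(1-a)y$. Such an orbit is \emph{regular} if all its optimal permutations are unique. By Birkhoff's theorem, its optimal couplings are then unique, so no other orbit has the same initial data. Let $\cO_K$ be the closure of the set of regular orbits under convergence at each fixed time. Its members are matching orbits.

\begin{lemma}\label{lem:reg}
Every $n$-tuple of $K$-clouds starts an orbit in $\cO_K$.
\end{lemma}
\begin{proof}
Once the earlier permutations are prescribed, the points at time $t$ are an invertible linear function of the initial points, because $a\ne1/2$. A tie between two permutations is thus a nontrivial polynomial condition on the initial points. There are countably many such conditions, so almost every configuration starts a regular orbit. A diagonal argument finishes the proof.
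\end{proof}

\begin{lemma}\label{lem:exp}
The consensus value of a matching orbit is a $K$-cloud. For some $c,C>0$, each $\mu_i(t)$ can be matched to it with all distances at most $Ce^{-ct}$.
\end{lemma}
\begin{proof}
The $K$-clouds form a closed set, and small balls about the atoms of the limit eventually form a trap. We may therefore assume that the limit is $\delta_0$. Let $Z(t)$ be the sum of the squared norms of all points. Let $\Delta$ be the largest distance between points matched at step $t$ or $t+1$. Then $Z(t)-Z(t+2)\ge2a(1-a)\Delta^2$.

These matchings divide the points at time $t+1$ into $K$ chains, each containing one point per agent. Cover each chain by a ball of radius $\rho=n\Delta$. As long as two centers are within $3\rho/a$, delete one and multiply $\rho$ by $1+3/a$. We end with a trap of radius at most $C\Delta$. As the limit is $\delta_0$, this trap is a single ball containing $0$. Hence $Z(t+2)\le Z(t+1)\le C'(Z(t)-Z(t+2))$, which gives geometric decay.
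\end{proof}

Finally, we recall Sturm's theorem; see \cite{Pol,Ang}.

\begin{theorem}[Sturm]\label{thm:sturm}
Let $u$ solve the heat equation on a circle, with continuous initial values that are not identically zero and change sign at most twice. At each positive time, $u$ has at most two zeros, counted with multiplicity.
\end{theorem}

\section{Proof of main results}\label{sec:proof}
\subsection{Generic collapse}
We work on the alternating ring and put $\Lambda=n(1-a)>2$. Theorem~\ref{thm:generic} will follow from the next statement.

\begin{proposition}\label{prop:sweep}
Let the consensus value $\nu$ of $o\in\cO_K$ have at least two atoms, and let $\varepsilon>0$. Then there are $K'$ and $o'\in\cO_{K'}$ such that the initial measures of $o'$ are within $\varepsilon$ of those of $o$, and the consensus value of $o'$ has fewer atoms than $\nu$.
\end{proposition}

Write $\nu=K^{-1}\sum_bk_b\delta_b$. Fix a plane $\Pi$ containing at least two atoms, and let $\cB$ be the set of atoms in $\Pi$. Let $B$ be an open ball of diameter $D$ containing the initial points of $o$, and hence the whole orbit. Choose a circle in $\Pi$ that surrounds $\cB$ and is at distance more than $D$ from $B$. Then choose an integer $q$ so large that moving mass $1/(1+qK)$ from $B$ to the circle changes a measure by less than $\varepsilon$. We will repeat every point of $o$ exactly $qN$ times and give each agent $N$ further points on the circle. Below, $c,C>0$ denote constants independent of $N$.

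\medskip\noindent\emph{The limiting loop.}
Parametrize the circle at constant speed by $\gamma_0:\R/n\Z\to\Pi$, and solve
\begin{equation}\label{eq:heat}
\partial_\tau\gamma=\frac{a}{2(1-a)}\,\partial_s^2\gamma .
\end{equation}
At the first time $\tau_b$ at which the loop reaches $b\in\cB$, insert there a parameter interval of length $nqk_b$ on which $\gamma=b$. Then continue with \eqref{eq:heat} on the longer circle.

Suppose that a stage starts from a loop running once, monotonically, around a strictly convex curve. By Theorem~\ref{thm:sturm}, every line meets each later loop of this stage at most twice, with multiplicity. These loops are therefore embedded and strictly convex, and the hypothesis passes to the next stage. By the strong maximum principle, each loop lies strictly inside the earlier ones. After the last insertion, the loop shrinks to a weighted mean of the center of the circle and the inserted atoms. An atom that is never reached must equal this point. Moving the center slightly excludes this, so every $\tau_b$ is finite.

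\medskip\noindent\emph{The model polygon.}
Consider a closed polygon $(z_k)_{k\in\Z/M\Z}$ in $\Pi$, where $n$ divides $M$ and $z_k$ belongs to agent $k\bmod n$. The edge $e_k=z_{k+1}-z_k$ is \emph{active} at time $t$ if $k\equiv t\pmod2$. A \emph{linear step} replaces $(z_k,z_{k+1})$ by $(z_k+ae_k,z_{k+1}-ae_k)$ for every active $k$.

Initially we place $nN$ vertices on the circle, with active and inactive angular gaps in the ratio $1:(1-2a)$. We translate them by $h\bu$, where $\bu$ is a fixed unit vector parallel to $\Pi$ and $h\in[0,1/N]$ will be chosen later. An atom is \emph{free} until it is inserted. At each time, we test the free atoms $b\in\cB$ in a fixed order. If some active edge satisfies
\begin{equation}\label{eq:test}
(b-z_k)\cdot(z_{k+1}-b)>0,
\end{equation}
we insert $nqk_bN$ copies of $b$ into the first such edge. Then we make a linear step. Note that \eqref{eq:test} means that $b$ lies in the open disc having the edge as a diameter.

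Put $v_k=(1-a)Ne_k$ for active $k$, and $v_k=(1-a)Ne_k/(1-2a)$ otherwise. A linear step reads
\begin{equation}\label{eq:v}
v_k(t+1)=\begin{cases}v_k(t),&k\text{ active},\\
(1-2a)v_k(t)+av_{k-1}(t)+av_{k+1}(t),&k\text{ inactive}.\end{cases}
\end{equation}
Neither operation increases $\max_k|v_k|$, so $|v_k|\le C$.

Between insertions, \eqref{eq:v} has two useful representations. First, $v_k(t)$ is the expectation of earlier values along a nearest-neighbor random walk run backward in time. The walk is a martingale and is symmetric about its starting site. By Doob's inequality, its maximal displacement in $o(N^2)$ steps is $o(N)$ in probability. Second,
\begin{equation}\label{eq:fourier}
v_k(t_0+t)=\sum_\omega A_\omega R(\omega)^{t-\iota}e^{\mathrm i\omega k},\qquad
R(\omega)=a\cos\omega+\sqrt{a^2\cos^2\omega+1-2a},
\end{equation}
where $\omega=2\pi j/M\in(-\pi,\pi]$, and $\iota$ is $0$ for active $k$ and $1$ otherwise. Indeed, $R^2=2aR\cos\omega+1-2a$. The coefficients $A_\omega,A_{\omega+\pi}$ solve a uniformly invertible $2\times2$ system, whose data are the averages of $v_k(t_0)e^{-\mathrm i\omega k}$ over the active and the inactive $k$. Thus $|A_\omega|\le C$. Since the polygon is closed, $A_0=0$. We also have
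\begin{equation}\label{eq:R}
R(\omega)=1-\frac{a\omega^2}{2(1-a)}+O(\omega^4),\qquad
\frac{R(\omega)}{R(\omega')}\le e^{-a(\cos\omega'-\cos\omega)}\quad(|\omega'|\le|\omega|\le\pi).
\end{equation}

\begin{lemma}\label{lem:limit}
Let $N\to\infty$, with arbitrary $h=h_N$. Each $b\in\cB$ is inserted at a time $t_b=(\tau_b+o(1))N^2$. If $t/N^2\to\tau$, then along a subsequence, and up to a shift of the parameter,
\[
z_{\lfloor Ns\rfloor}(t)\to\gamma(s),\qquad v_{\lfloor Ns\rfloor}(t)\to\gamma'(s).
\]
Here $\gamma$ is the limiting loop at time $\tau$, with those intervals due at time $\tau$ that have already been inserted; we call these intervals \emph{new}. The first convergence is uniform. The second is locally uniform away from the ends of the new intervals.
\end{lemma}
\begin{proof}
We use induction over the insertions, along subsequences on which their rescaled times converge in $[0,\infty]$. The random walk representation shows that the convergence of $v$ persists for $o(N^2)$ steps. If it holds at time $t_0$, then $A_{2\pi j/M}$ tends to the $j$th Fourier coefficient of $\gamma'$. By \eqref{eq:fourier}, \eqref{eq:R} and dominated convergence, $v$ then converges uniformly to the derivative of the solution of \eqref{eq:heat} at later rescaled times. Linear steps conserve the mean of $z$, so $z$ converges too. An atom can be inserted only when it is within $C/N$ of the polygon. It remains to show that no atom stays free for a positive rescaled time after the loop reaches it.

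Let $b$ be a first such atom. By the strong maximum principle, $b$ is outside the limit loop immediately after $\tau_b$. The winding number of the polygon about $b$ therefore changes during a linear step at some time $t=(\tau_b+o(1))N^2$. In this step, an active edge shrinks within itself. An inactive edge stays in the convex hull of
\[
p_0=z_k-ae_{k-1},\quad z_k,\quad z_{k+1},\quad p_1=z_{k+1}+ae_{k+1}.
\]
Near $b$, the vectors $e_{k-1},e_k,e_{k+1}$ have positive inner products. Hence this hull, apart from $p_0$ and $p_1$, lies in the open disc on $[p_0,p_1]$, which is an active edge at time $t+1$. The points $p_0,p_1$ are interior to edges active at time $t$. So \eqref{eq:test} holds at time $t$ or $t+1$, a contradiction.
\end{proof}

In the next three lemmas, $T$ is fixed, $N$ is large, $t\le TN^2$, and $\xi=\exp(-N^{3/2})$.

\begin{lemma}\label{lem:ties}
We can choose $h$ so that the left side of \eqref{eq:test} has modulus at least $\xi$ in every test.
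\end{lemma}
\begin{proof}
Fix a history, that is, a list of the times and places of the insertions. Then $z_k(t)$ is affine in $h$, with slope $\lambda_k(t)\bu$. The numbers $\lambda_k\ge0$ follow the linear steps, vanish at newly inserted vertices, and sum to $nN$. Let $M=O(N)$ be the final number of vertices.

Suppose that a test of $b$ gives a value of modulus less than $\xi$. Then $z_k$ and $z_{k+1}$ are within $C/N$ of $b$. By Lemma~\ref{lem:limit}, both vertices have existed during the last $(|\cB|+1)M$ steps, because more recent vertices are within $o(1)$ of other atoms. Among these steps, $M$ consecutive ones contain no insertion. After them, every $\lambda_l$ is at least $ca^M$. Each further step preserves at least a fraction $a$ of each value. Thus $\lambda_k\lambda_{k+1}\ge e^{-CN}$.

The tested quantity is a quadratic polynomial in $h$ with leading coefficient $-\lambda_k\lambda_{k+1}$. It has modulus less than $\xi$ on a set of measure at most $e^{CN}\sqrt\xi$. The number of histories and tests is polynomial in $N$, so these sets do not cover $[0,1/N]$.
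\end{proof}

We fix this $h$, and consider the polygon after the insertions at time $t$.

\begin{lemma}\label{lem:acute}
Let two vertices be at distance at most $N^{-1/3}$. Then any nonzero edges $e_k,e_l$, possibly equal, on the arc of smaller Euclidean length between them satisfy $e_k\cdot e_l\ge\xi^2$.
\end{lemma}
\begin{proof}
Suppose not, and apply Lemma~\ref{lem:limit} to a sequence of counterexamples. We may assume that the two vertices converge to a point of $\gamma$. If this point does not come from a new interval, then $v$ converges on the arc to one nonzero vector, and $e_k\cdot e_l\ge c/N^2$.

Otherwise, the point is an atom $b$ with $0\le t-t_b=o(N^2)$. Number the edges created at time $t_b$ by $0,\dots,J$, where $J=nqk_bN$. The indices on the arc lie in $[-o(N),J+o(N)]$. At time $t_b$,
\[
v_0=U,\qquad v_1=\dots=v_{J-1}=0,\qquad v_J=U'.
\]
Here $U\cdot U'\ge\xi$ by Lemma~\ref{lem:ties}, and $U+U'$ tends to the tangent vector $V\neq0$ of the loop at $b$ just before the insertion. Each end of the subdivided edge divides, in the ratio $a:(1-a)$, an edge that was active at time $t_b-1$. As $b$ was outside the discs on those edges, $|U|,|U'|\ge c$. Hence $U\cdot V$ and $U'\cdot V$ are at least $c^2/2$.

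Choose a small ball $\mathcal U$ about $V$, independent of $N$, such that any two vectors in $\mathcal U\cup\{U,U'\}$ have inner product at least $\xi$. Then choose $\epsilon>0$ so that the window $[-\epsilon N,J+\epsilon N]$ sees no other insertion between $t_b$ and $t$. We also require that, in the window but outside $[0,J]$, the values $v_l(t_b)$ lie in the concentric ball of half the radius.

For $k$ on the arc, run the walk from $(k,t)$ back to time $t_b$, stopping it if it leaves the window. Condition on its first visit to the complement of $[0,J]$. By Doob's inequality, it then leaves the window with probability $o(1)$. By symmetry, it ends in the window but outside $[0,J]$ with probability at least $1/3$. The contribution of the stopped paths can therefore be absorbed, and
\[
v_k(t)=pU+p'U'+p''V_k,\qquad V_k\in\mathcal U,
\]
where $p,p',p''$ are the probabilities of ending at $0$, at $J$, and in the window outside $[0,J]$.

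If $v_k(t)\ne0$, the walk can reach the complement of $[1,J-1]$. By the most direct path, it does so with probability at least $a^J$. Conditioning on this visit gives $p+p'+p''\ge a^J/3$. Hence $e_k\cdot e_l\ge cN^{-2}a^{2J}\xi\ge\xi^2$, a contradiction.
\end{proof}

The \emph{model cloud} of an agent consists of its vertices and of $qk_bN$ copies of each free atom $b$, including the atoms outside $\Pi$. For an active pair, the \emph{model matching} joins the ends of its active edges and fixes the free atoms. In the next lemma, the cost of a matching is the sum of its squared distances.

\begin{lemma}\label{lem:gap}
If a matching of the model clouds of an active pair costs less than the model matching plus $\xi^2$, then it produces the same multiset of pairs of points.
\end{lemma}
\begin{proof}
List the vertices of the two agents cyclically as $x_1,y_1,x_2,y_2,\dots$, with $[x_r,y_r]$ active. We call $[x_r,y_r]$ and $[y_r,x_{r+1}]$ the forward and backward \emph{sides}. Give them the weights $f_r=|y_r-x_r|^2$ and $g_r=|x_{r+1}-y_r|^2$, except that $g_r=0$ if $y_r$ is within $N^{-1/3}$ of a free atom. This exception affects $o(N)$ sides. Along the subsequences of Lemma~\ref{lem:limit},
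\[
N\sum f_r\to I,\qquad N\sum g_r\to(\Lambda-1)^2I,\qquad I=\frac1{n(1-a)^2}\int|\gamma'|^2>0 .
\]
Thus the model cost $\sum f_r$ is at most $C/N$, and $\sum g_r\ge\sum f_r+c/N$. In particular, all distances in our matching are at most $CN^{-1/2}$.

At a free atom $b$, equally many links arrive from the polygon and leave for it. Pair them into \emph{detours} $x\to b\to y$. Route each detour, and each direct link $x\to y$, along the shorter arc. By Lemma~\ref{lem:acute}, a direct link costs at least the weight of its route.

A detour from $x_r$ to $y_{r+j}$ costs at least the weight of its route plus $\xi$. For $j=0$, this follows from Lemma~\ref{lem:ties}, since \eqref{eq:test} fails. For $j\ne0$, we use that $v$ is asymptotically constant and nonzero near $b$. The route has weight $(1+o(1))|j+1|f_r$, while the detour costs at least
\[
\tfrac12|y_{r+j}-x_r|^2=(\tfrac12+o(1))(1+j\Lambda)^2f_r .
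\]
Since $(1+j\Lambda)^2\ge(1+2j)^2\ge\max\{1,4|j+1|\}$, the excess is at least $c/N^2$.

Every $x_r$ sends one unit and every $y_r$ receives one. So, for some integer $\Phi$, the net flow is $\Phi+1$ through each forward side and $\Phi$ through each backward side. The total weight of the routes is at least $|\Phi+1|\sum f_r+|\Phi|\sum g_r$. It follows that $\Phi=0$ and that there are no detours.

Now expand the squared length of each link as a sum over the sides on its route. Each forward side is crossed at least once. By Lemma~\ref{lem:acute}, any additional crossing of a nonzero side adds at least $\xi^2$ to the cost, and so does any link crossing two nonzero sides. The pairs of distinct points are therefore exactly the nonzero forward sides. The remaining pairs are determined by the marginals.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
We first record a criterion for exact optimality. Let $E$ be a fixed embedded smooth loop. Suppose that $N$ is large and that a positive multiple of $(v_k)$ is uniformly close enough to $(E'(k/N))$. Then
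\begin{equation}\label{eq:near}
|y_{r+j}-x_r|>|y_r-x_r|\qquad\text{whenever }y_{r+j}\text{ is a vertex other than }y_r .
\end{equation}
For small $|j|/N$, the ratio of these lengths is $|1+j\Lambda|\ge\Lambda-1>1$, up to a factor close to one. For the other $j$, \eqref{eq:near} holds because $E$ is embedded. This is the hypothesis of Lemma~\ref{lem:dec} for the groups $\{x_r\}\times\{y_r\}$.

We will choose $T$ large and then $N$ large. Let $K'=(1+qK)N$, and let $o^l\to o$ be regular orbits. Repeat each initial point of $o^l$ exactly $qN$ times and add the initial polygon. By Lemma~\ref{lem:reg}, these data start an orbit $o'^{\,l}\in\cO_{K'}$. Let $o'\in\cO_{K'}$ be a subsequential limit. By the choice of $q$, its initial measures are within $\varepsilon$ of those of $o$.

\emph{Step 1: waiting.} Choose $\tau_1>0$ so small that the loop is still more than $D$ away from $B$ at time $\tau_1$, and put $t_1=\lfloor\tau_1N^2\rfloor$. Apply Lemma~\ref{lem:dec} with \eqref{eq:near}, taking the points in $B$ as one more group. Up to time $t_1$, the added points of $o'^{\,l}$ follow the model polygon, and the other points follow $o^l$. Let $l\to\infty$. By Lemma~\ref{lem:exp}, the clouds of $o'$ at time $t_1$ can be matched to the model clouds within the distance $\eta=Ce^{-cN^2}$.

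\emph{Step 2: absorption.} Suppose that this closeness holds at a time $t\le TN^2$. An optimal permutation for $o'$, applied to the model clouds, costs at most the model cost plus $CN\eta$, and $CN\eta<\xi^2$. By Lemma~\ref{lem:gap}, it produces the model pairs. Convex combinations do not increase the error. Hence $o'$ stays within $\eta$ of the model up to time $TN^2$.

\emph{Step 3: collapse.} Fix $\tau_2>\max_b\tau_b$, take $T>\tau_2$, and put $t_2=\lfloor\tau_2N^2\rfloor$. From $t_2$ to $TN^2$ the model vertices are distinct. So the corresponding points of $o'$ form a polygon that makes exact linear steps. Continue these steps forever, and apply \eqref{eq:fourier} to this polygon with $t_0=t_2$.

Let $E$ be the first harmonic of $\gamma_{\tau_2}$. In any direction of $\Pi$, the coordinate of $\gamma_{\tau_2}$ minus its mean changes sign exactly twice. It is therefore not orthogonal to all trigonometric polynomials of degree one. Hence $E$ is a nondegenerate ellipse. Since $A_0=0$, \eqref{eq:R} gives, uniformly for $t\ge\lfloor TN^2\rfloor$,
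\[
\max_k\bigl|R(2\pi/M)^{t_2-t}v_k(t)-E'(k/N)\bigr|\le C\sum_{j\ge2}e^{-cj^2(T-\tau_2)}+o(1),
\]
with $c,C$ independent of $T$. For large $T$, \eqref{eq:near} therefore holds at all these times. The polygon stays within $\eta$ of $\Pi$. We apply Lemma~\ref{lem:dec} again, with one more group for the cluster of points at each atom outside $\Pi$. By induction, $o'$ makes these linear steps forever, and the polygon shrinks to one point.

\emph{Step 4: the other atoms.} We have shown that, from time $t_1$ on, every optimal permutation for $o'$ matches each cluster outside $\Pi$ to itself. Up to any fixed time, the same holds for $o'^{\,l}$ when $l$ is large. It holds for $o^l$ by Remark~\ref{rem:trap}. As $o^l$ is regular, the optimal couplings within the cluster are unique, so the cluster evolves identically in $o'^{\,l}$ and $o^l$. Letting $l\to\infty$, it evolves identically in $o'$ and $o$, and converges to its atom. Thus the atoms in $\cB$ are replaced by one atom, and the others are unchanged.
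\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Put $Q(t)=\frac1n\sum_i\int|x-\bar x|^2\,d\mu_i(t)$. The weights are doubly stochastic, so Jensen's inequality shows that $Q(t)$ decreases to $W_2^2(\mu^*,\delta_{\bar x})$. Let $\mathcal G_\varepsilon$ be the set of initial data for which there is a time $t$ such that all orbits satisfy $Q(t)<\varepsilon^2$. This set is open by the stability of barycenters.

To prove density, approximate given data by $K$-clouds, and use Lemma~\ref{lem:reg}. After at most $K-1$ applications of Proposition~\ref{prop:sweep}, we obtain an orbit in some $\cO_{K'}$ that starts arbitrarily close to the data and converges to a Dirac mass. Along it, $Q(t)<\varepsilon^2$ for some $t$. The same holds for nearby regular orbits, whose initial data therefore lie in $\mathcal G_\varepsilon$. Since $\cP_2(\R^d)^n$ is complete, $\bigcap_{m\ge1}\mathcal G_{1/m}$ is a dense $G_\delta$ set.
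\end{proof}

\subsection{Convex order}
We now fix a twisted network, a measure $\nu=\sum_{r=1}^pm_r\delta_{y_r}$, and $\rho>0$ such that the $y_r$ are more than $3\rho/\delta$ apart. Let $\Sigma$ be the disjoint union of $p$ copies of $\R/\Z$, with the measure $\mathfrak m$ equal to $m_r\,ds$ on the $r$th copy. Let $H_\tau=e^{\tau\partial_s^2}$.

\begin{definition}
A smooth map $\Gamma:\Sigma\to\R^d$ is \emph{good} if, for some $T>0$, the map $H_\tau\Gamma$ is an embedding for all $\tau\in[0,T]$, and $H_T\Gamma$ sends the $r$th circle into the open ball $B_\rho(y_r)$ for each $r$. We denote by $\cK$ the $W_2$-closure of the set of measures $\Gamma_\#\mathfrak m$ with $\Gamma$ good.
\end{definition}

Good maps form a $C^1$-open set. Small round circles about the $y_r$ show that $\nu\in\cK$.

\begin{lemma}\label{lem:real}
If $\mu\in\cK$, there are smooth initial data arbitrarily close to $(\mu,\dots,\mu)$ with $W_2(\mu^*,\nu)\le\rho$.
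\end{lemma}
\begin{proof}
We may assume that $\mu=\Gamma_\#\mathfrak m$ with $\Gamma$ good. Define
\[
\gamma_{i,0}=\Gamma,\qquad\gamma_{i,t+1}(s)=\sum_jw_{ij}(t)\,\gamma_{j,t}\bigl(s+\alpha_{ij}(t)/N\bigr).
\]
All derivatives are bounded by those of $\Gamma$, and the following estimates hold in every $C^k$ norm. By \eqref{eq:mix}, $\gamma_{i,t}-\gamma_{j,t}=O(N^{-1})$. By (T1), the first-order Taylor term in the recursion is then $O(N^{-2})$. A second use of \eqref{eq:mix} gives $\gamma_{i,t}-\gamma_{j,t}=O(N^{-2})$. Hence $\bar\gamma_t=\sum_i\pi_i(t)\gamma_{i,t}$ satisfies
\[
\bar\gamma_{t+1}=H_{\beta(t)/N^2}\bar\gamma_t+O(N^{-3}),\qquad
\beta(t)=\tfrac12\sum_{i,j}\pi_i(t+1)w_{ij}(t)\alpha_{ij}(t)^2 .
\]
With $\sigma(t)=\sum_{u<t}\beta(u)$, we obtain $\bar\gamma_t=H_{\sigma(t)/N^2}\Gamma+O(t/N^3)$.

Every agent is joined to agent $1$ by a chain of neighbors in any $\ell$ consecutive steps. By (T3), some link in these steps has $|\alpha_{ij}|\ge\kappa/(2\ell)$. So $\sigma$ grows linearly, and the last time $t_N$ with $\sigma(t_N)\le TN^2$ is $O(N^2)$. For large $N$, the maps $\bar\gamma_t$, $t\le t_N$, are therefore uniformly embedded, and $\bar\gamma_{t_N}\to H_T\Gamma$.

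Give agent $i$ at time $t$ the atoms $\gamma_{i,t}(s)$ with $Ns\equiv\theta_i(t)\pmod 1$, of mass $m_r/N$ on the $r$th circle. For $Ns\equiv\theta_i(t+1)$, consider the tuple $(\gamma_{j,t}(s+\alpha_{ij}/N))_j$. Its cost is $O(N^{-2})$. A tuple with the same $i$th entry and no larger cost has parameters $s+(\alpha_{ij}+k_j)/N$ on the same circle, with bounded integers $k_j$ and $k_i=0$. Its cost is
\[
N^{-2}|\bar\gamma_t'(s)|^2\,\cost_{i,t}(\alpha+k)+O(N^{-3}),
\]
so (T2) forces $k=0$. Thus Lemma~\ref{lem:dec} applies to these atoms at all times $t<t_N$.

For fixed $N$, these finitely many strict inequalities persist when the atoms are replaced by closed balls of a small common radius. Spread each initial atom smoothly over its ball. By induction, the orbit is carried by the corresponding balls up to time $t_N$. At that time, the closed balls of radius $\rho$ about the $y_r$ form a trap with masses $m_r$. Hence $W_2(\mu^*,\nu)\le\rho$. The initial measures tend to $\mu$ as $N\to\infty$ and the small radius tends to zero.
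\end{proof}

The next lemma allows us to add rapid oscillations to a good map.

\begin{lemma}\label{lem:corr}
Let $\Gamma$ be good, let $\bv$ be a unit vector, and let $P$ be the projection onto $\bv^\perp$. Let $A\subset\Sigma$ be compact, with $P\Gamma'\ne0$ on $A$. Let $g_\lambda$ be smooth, uniformly bounded functions supported in $A$ that tend weakly to zero as $\lambda\to\infty$. Suppose that, along all sequences with $\lambda\to\infty$ and $\tau\to0$,
\begin{equation}\label{eq:sync}
PH_\tau\Gamma(s)=PH_\tau\Gamma(s')\quad\Longrightarrow\quad H_\tau g_\lambda(s)-H_\tau g_\lambda(s')\to0 .
\end{equation}
Then $\Gamma+g_\lambda\bv$ is good for large $\lambda$.
\end{lemma}
\begin{proof}
By smoothness of the heat kernel, $H_\tau g_\lambda$ and its $s$-derivative tend to zero, locally uniformly in $(\tau,s)$ outside $\{0\}\times A$. The condition at time $T$ thus holds for large $\lambda$, and embeddedness can fail only at times $\tau\to0$. By \eqref{eq:sync}, the two parameters of a double point then have a common subsequential limit $s_0$. In the case of a vanishing derivative, let $s_0$ be a limit of its parameters. If $s_0\notin A$, this contradicts the $C^1$ convergence near $s_0$. If $s_0\in A$, then $PH_\tau\Gamma$ is an injective immersion on a fixed neighborhood of $s_0$ for small $\tau$. This is again a contradiction, since $g_\lambda$ does not change the projection.
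\end{proof}

\begin{lemma}\label{lem:shear}
Let $\bu\perp\bv$ be unit vectors, let $\chi\in C_c^\infty(\R)$, and let $Y$ be a bounded real random variable with mean zero. If $X$ is independent of $Y$ and its law is in $\cK$, then the law of $X+\chi(\bu\cdot X)Y\bv$ is in $\cK$.
\end{lemma}
\begin{proof}
By approximation, we may assume that $Y=\phi(U)$, where $U$ is uniform on $\R/\Z$ and $\phi$ is smooth with mean zero. We may also assume that $X$ has law $\Gamma_\#\mathfrak m$, where $\Gamma$ is good and analytic, and that $x=\bu\cdot\Gamma$ and $\bv\cdot\Gamma$ are nonconstant on each circle.

We first make all strands move at the same speed in the direction $\bu$. Let $F$ be the finite set of values of $x$ at the zeros of $\bv\cdot\Gamma'$. The law of $x$ has no atoms, so we may assume that $\chi$ vanishes near $F$. Choose $\psi\in C_c^\infty(\R\setminus F)$ equal to one near $\supp\chi$. By Lemma~\ref{lem:corr} in the direction $\bu$, the map
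\[
\Gamma_1=\Gamma+\psi(x)(\hat x-x)\bu
\]
is good whenever $\hat x$ is smooth and uniformly close enough to $x$.

Approximate $x$ by a zigzag with slopes $\pm S$, where $S>\max|x'|$. The law of the zigzag has no atoms. Cut $\chi$ off near its finitely many corner values to obtain $\chi_1$. Then round the corners to obtain $\hat x$, so tightly that the rounded parts take values outside $\supp\chi_1$. Put $x_1=\bu\cdot\Gamma_1$. In this way $(\Gamma_1,\chi_1(x_1))$ is as close as we wish to $(\Gamma,\chi(x))$ in $L^2(\mathfrak m)$. Moreover, $x_1$ is affine with slope $\pm S$ near every point of $A=x_1^{-1}(\supp\chi_1)$.

Now put $G_\lambda(y)=\chi_1(y)\phi(\lambda y)$ and $g_\lambda=G_\lambda\circ x_1$. By periodic averaging, $g_\lambda$ tends weakly to zero, and the law of $\Gamma_1+g_\lambda\bv$ tends to that of $\Gamma_1+\chi_1(x_1)Y\bv$. It remains to verify \eqref{eq:sync} for $\Gamma_1$.

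There is $r>0$ such that, for each $s$, either $x_1$ is affine with slope $\pm S$ on $[s-r,s+r]$, or $x_1(s)$ is at least $r$ away from $\supp\chi_1$. In both cases, with $p_\tau$ the heat kernel on $\R$,
\[
H_\tau g_\lambda(s)=(p_{S^2\tau}*G_\lambda)(x_1(s))+o(1)\qquad(\tau\to0),
\]
uniformly in $s$ and $\lambda$. The function $p_{S^2\tau}*G_\lambda$ has Lipschitz constant at most $C/\sqrt\tau$. The hypothesis in \eqref{eq:sync} gives $H_\tau x_1(s)=H_\tau x_1(s')$, and hence $|x_1(s)-x_1(s')|\le2\tau\|x_1''\|_\infty$. This proves \eqref{eq:sync}; the case $\tau=0$ is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
If the initial data exist for every $\varepsilon$, then Lemma~\ref{lem:conv} gives $\nu\preceq\mu$ in the limit.

Conversely, let $\nu\preceq\mu$. Strassen's theorem \cite{Str} provides $X_0\sim\nu$ and $X_1\sim\mu$ with $\mathbb E[X_1\mid X_0]=X_0$. Replace them by their conditional expectations on finite $\sigma$-algebras $\mathcal F_0\subset\sigma(X_0)$ and $\mathcal F_1\supset\mathcal F_0$. This preserves the martingale property, and the $L^2$ error can be made arbitrarily small. We may thus assume that $\nu$ and $\mu$ are finitely supported. Then $\mu$ arises from $\nu$ by finitely many steps, each splitting a portion of an atom into two atoms with the same mean.

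Such a step preserves membership in $\cK$. Suppose that it splits the atom $z$ along a line $z+\R\bv$ containing no other atom. Choose $\bu\perp\bv$ such that $\bu\cdot z'\ne\bu\cdot z$ for all other atoms $z'$. Apply Lemma~\ref{lem:shear} with $\chi(\bu\cdot z)=1$, $\chi(\bu\cdot z')=0$, and $Y$ taking at most three values. Since $d\ge2$, these directions $\bv$ are dense, and the other directions follow because $\cK$ is closed.

As $\nu\in\cK$, we conclude that $\mu\in\cK$ for every small $\rho$. Lemma~\ref{lem:real} now gives the required initial data.
\end{proof}

\section{Conclusion}\label{sec:conc}
For $d\ge2$, the barycenter protocol always reaches agreement, but it need not preserve the shape of the data. On the alternating ring, generic initial measures leave only their mean. On every twisted network, the outcomes near unanimity fill the whole lower set for the convex order. Our proof of generic collapse uses that pairwise matchings preserve $K$-clouds. We do not know whether generic collapse also holds on twisted networks in which barycenters of three or more measures are taken.

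\end{document}
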